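# Input-by-Input Error Analysis of Limited-Precision Stochastic Rounding: Random Bits Needed for Horner's Algorithm and Pairwise Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-precision stochastic rounding (SR) spends $r$ random bits on each operation. By balancing worst-case bounds, El Arar, Fasi, Filip, and Mikaitis [arXiv:2603.24161] recommend $r\approx\frac12\log_2\log_2 n$ for pairwise summation of $n$ numbers, and report little gain from further bits. We determine how many bits keep the mean absolute error within a fixed factor $K\ge12$ of that of exact SR *on every input*. We assume that there is no underflow or overflow, and that the number of additions in any chain times the unit roundoff is at most $1/4$. For pairwise summation of nonnegative data, $2\log_2\log_2 n+O(1)$ bits are necessary however the intermediate result is rounded, and sufficient for a suitable rounding. No order of summation saves more than a constant number of bits. Both facts follow from a formula, in terms of Horton–Strahler numbers, that covers every summation tree. For signed data, in a precision large enough relative to $K$, the answer is $\log_2 n+O(1)$ for every tree. It is also $\log_2 n+O(1)$ for Horner's algorithm in degree $n$.

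## 1 Introduction

Rounding errors build up over a long floating-point computation, and they do so fastest when they share a sign. Stochastic rounding (SR) gives each of them conditional mean zero [2]. With unit roundoff $u=2^{1-p}$, this leads to error bounds of order $\sqrt n\,u$ for Horner's algorithm [6] and $\sqrt{\log_2 n}\,u$ for pairwise summation [7, 10].

An implementation with only $r$ random bits per operation is biased [3, 8]. El Arar, Fasi, Filip, and Mikaitis [4] bound the resulting error by a multiple of $\sqrt k\,u+k2^{-r}u$, where $k=n$ for Horner's algorithm and $k=\log_2 n$ for pairwise summation. They posit that $r\approx\lceil\frac12\log_2 k\rceil$ is the appropriate choice whenever errors propagate along chains of length at most $k$, and that a larger $r$ brings only marginal gains. Their survey [5] lists the minimum number of random bits as a topic for further work.

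Balancing the two terms compares the worst input for limited-precision SR with the worst input for exact SR. Here we compare the two on the *same* input. Fix $K\ge12$, and require that the mean absolute error never exceed $K$ times that of exact SR. The last column below gives the least $r$ that achieves this, up to an additive constant depending only on $K$.

| Computation | Rule of thumb [4] | Necessary and sufficient |
|---|---|---|
| Horner's algorithm, degree $n$ | $\frac12\log_2 n$ | $\log_2 n$ |
| Pairwise summation, nonnegative data | $\frac12\log_2\log_2 n$ | $2\log_2\log_2 n$ |
| Any tree $T$ of height $h$, nonnegative data | $\frac12\log_2 h$ | $\log_2 L(T)$ |
| Any tree of height $h$ with $n$ leaves, signed data | $\frac12\log_2 h$ | $\log_2 n$ |

The first row assumes $nu\le1/4$, and the others assume $hu\le1/4$. The last row also assumes $u<1/(64K^2)$. The parameter in the third row is $L(T)=\max_\ell \ell S_\ell$, where $S_\ell$ is the Horton–Strahler number of the part of $T$ at height $\ell$ or more.

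The lower bounds hold for every faithful rounding of the intermediate result to $p+r$ bits. The upper bounds use one particular rounding, defined in Section 2. For truncation, which is the choice made in [4], the threshold on nonnegative data is $\max\{p,\log_2L(T)\}+O(1)$.

The closest earlier results are the upper bounds of [3, 4]. Fitzgibbon and Felix [8] compute and reduce the average bias of a single few-bit rounding. Sao et al. [12] relate tree shape to mean-square error under conditionally unbiased rounding. We know of no earlier input-by-input threshold for the number of random bits.

## 2 Stochastic Rounding

Let $\mathbb F$ consist of zero and the binary floating-point numbers of precision $p$, with unbounded exponents. Put $u=2^{1-p}$. The gap above a positive $x\in\mathbb F$ has length in $(ux/2,ux]$. A real $x\notin\mathbb F$ has two neighbours $x^-<x<x^+$ in $\mathbb F$.

**Definition 1 (Exact SR).** For $x\notin\mathbb F$, $\mathrm{SR}_p(x)$ equals $x^+$ with probability $q(x)=(x-x^-)/(x^+-x^-)$, and $x^-$ otherwise. Elements of $\mathbb F$ are unchanged.

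**Definition 2 ($r$-bit rule).** For $r\ge1$, an *$r$-bit rule* is an operator $\mathrm{SR}_{p,r}(x)=\mathrm{SR}_p(\mathrm{fl}_{p+r}(x))$. Here $\mathrm{fl}_{p+r}$ fixes the numbers of precision $p+r$ and sends any other number to one of its two neighbours in that precision. Its choice may depend on the operands and on the position of the operation in the algorithm.

Different operations use independent random bits. The three IEEE P3109 variants take $\mathrm{fl}_{p+r}$ to be truncation or a form of round-to-nearest [5, 8]. We add the *conservative rule*, in which $\mathrm{fl}_{p+r}$ rounds towards the element of $\mathbb F$ nearest to $x$. Equivalently, it truncates the smaller of $q(x)$ and $1-q(x)$ to $r$ fractional bits. We call these four the *named rules*.

**Definition 3 (Error ratio).** For a given algorithm and input, let $s$ be the exact result, $X$ the result under exact SR, and $Y$ the result under an $r$-bit rule. The *error ratio* $\rho$ is the least $K$ such that

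$$\mathbb E|Y-s|\le K\,\mathbb E|X-s|$$

for all inputs from $\mathbb F$, with $\rho=\infty$ if there is none. Restricting to nonnegative inputs defines $\rho_+\le\rho$.

A *summation tree* $T$ is a full binary tree with inputs $a_1,\dots,a_n$ at its $n\ge2$ leaves and a rounded addition at each internal node. A node $v$ has children $v',v''$, height $h_v$, exact sum $s_v$, and computed sums $X_v,Y_v$. Leaves have height zero, and we omit the subscript at the root.

Adding zero is exact. By setting inputs to zero, we can therefore make any downward path through $\ell$ internal nodes perform the recursive summation of $\ell+1$ chosen numbers. We call this a *chain*.

**Lemma 1.** *Let $x,y\in\mathbb R$ and $c\in\mathbb F$.*

*(a) We have $\mathbb E|\mathrm{SR}_p(x)-c|=|x-c|$.*

*(b) Under the conservative rule, $\mathbb E|\mathrm{SR}_{p,r}(x)-c|\le(1+2^{1-r})|x-c|$.*

*(c) If both roundings go up exactly when a shared uniform variable on $[0,1]$ is below $q(\cdot)$, then $\mathbb E|\mathrm{SR}_p(x)-\mathrm{SR}_p(y)|=|x-y|$.*

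*Proof.* The function $|\cdot-c|$ is affine on every gap of $\mathbb F$, which gives (a).

For (b), let $x$ lie in a gap of length $w$. If $c$ is on the same side of $x$ as the nearest endpoint, then $\mathrm{fl}_{p+r}$ moves $x$ towards $c$. Otherwise $|x-c|\ge w/2$, and $x$ moves by at most $2^{-r}w$. Now apply (a).

In (c), the rounded values are ordered in the same way as $x$ and $y$, and both roundings are unbiased. ∎

Let $\varepsilon$ be a power of two. A rule *drops* $\varepsilon$ if adding $1$ and $\varepsilon u$, at any node and in either order, always returns $1$. The named rules drop $2^{-r-2}$. The next lemma shows that any rule with a finite error ratio stagnates in this way.

**Lemma 2.** *Suppose that $hu\le1/4$ and $\rho_+(T)\le K<\infty$. Then $K\ge1$, and the rule drops the power of two $\varepsilon$ with*

$$\frac{2^{-r}}{8K}<\varepsilon\le\frac{2^{-r}}{4K}.\tag{1}$$

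*Moreover, $h\le8K^32^r$.*

*Proof.* If the only nonzero inputs are $1$ and $u/2$, then $X$ and $Y$ have the same law and a nonzero error. Hence $K\ge1$.

Next let the only nonzero inputs be $1$ and $\varepsilon u$, meeting at a chosen node. Exact SR has mean error $2\varepsilon(1-\varepsilon)u$. If $\mathrm{fl}_{p+r}$ rounded up at that node, the bias of $Y$ would be $(2^{-r}-\varepsilon)u\ge3K\varepsilon u$, contradicting $\rho_+\le K$.

Finally, feed a longest chain with $1$ followed by $h$ copies of $\varepsilon u$. Then $Y=1$, with error $h\varepsilon u$. Exact SR returns $1+uJ$, where $J$ is binomial with parameters $h$ and $\varepsilon$, so its mean error is at most $u\sqrt{h\varepsilon}$. Thus $h\varepsilon\le K^2$, and (1) gives the last claim. ∎

## 3 Horner's algorithm

For a polynomial of degree $n$, Horner's algorithm performs $2n$ rounded operations, or $n$ with fused multiply-add. The following result covers both versions.

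**Theorem 1.** *Under the conservative rule, any straight-line algorithm with $N$ rounded operations has $\rho\le\exp(2N2^{-r})$. In particular, Horner's algorithm has $\rho\le\exp(4n2^{-r})$. If $nu\le1/4$, then under every $r$-bit rule Horner's algorithm has*

$$\rho_+\ge\tfrac12\,(n2^{-r})^{1/3}.$$

*Proof.* The conservative rule never raises the probability of the farther neighbour. The nearer neighbour has probability at least $1/2$, and this is raised by at most $2^{-r}$. Each sequence of $N$ rounded values is therefore at most $(1+2^{1-r})^N$ times as likely as under exact SR. Summing over these sequences proves the upper bound.

At the argument $x=1$, Horner's algorithm is a summation tree of height $n$. The lower bound follows from Lemma 2. ∎

**Remark 1.** Thus $\log_2N$ bits are always enough. Pairwise summation has $n-1$ operations but chains of length only $\lceil\log_2n\rceil$, so it tests whether short chains allow a saving.

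## 4 Pairwise summation

We treat all summation trees together. For an integer $\ell\ge1$, put $S_\ell(v)=0$ if $h_v<\ell$, and otherwise

$$S_\ell(v)=\max\Big\{S_\ell(v'),\ S_\ell(v''),\ 1+\min\{S_\ell(v'),S_\ell(v'')\}\Big\}.$$

The value $S_\ell$ at the root is the Horton–Strahler number, or register function [9], of the tree formed by the nodes of height at least $\ell$. By induction, $S_\ell\ge m+1$ exactly when $T$ has $2^m$ disjoint subtrees of height at least $\ell$ that are merged in the pattern of a complete binary tree of depth $m$. It follows that $S_{\ell+1}\ge S_\ell-1$, and that $S_\ell\le h-\ell+1$ for $\ell\le h$. Define

$$L=L(T)=\max_{\ell\ge1}\ \ell\,S_\ell .$$

Then $h\le L\le(h+1)^2/4$. Recursive summation has $L=n-1$. Pairwise summation of $n=2^h$ numbers has $L=\lfloor(h+1)^2/4\rfloor$.

**Theorem 2 (Nonnegative data).** *Let $T$ be a summation tree with $hu\le1/4$.*

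*(a) Every $r$-bit rule satisfies $\rho_+\ge\frac15(L2^{-r})^{1/4}$. If $2^r\ge h$, the named rules satisfy $\rho_+\ge L2^{-r}/240$.*

*(b) The conservative rule satisfies*

$$\rho_+\le1+10\exp(2h2^{-r})\,\big(1+2^{17}L2^{-r}\big).$$

*In particular, $\rho_+\le12$ when $r\ge\log_2L+21$.*

For $2^r\ge h$, the error ratio of the conservative rule is therefore of exact order $1+L2^{-r}$. We prove (a) in Section 4.1 and (b) in Section 4.2.

### 4.1 The lower bound

Long chains create both bias and noise. Balanced merges above the chains preserve the relative bias, but they cancel the noise to well below one unit in the last place.

The next lemma quantifies this cancellation. Averaging with random rounding is familiar from quantized consensus [1]. The last step of the proof is the classical argument for the survival probability of a critical branching process.

**Lemma 3.** *Let $W_0$ be integer valued, with $\mathbb EW_0=0$ and $\mathbb EW_0^2\le2^i$ for an integer $i\ge0$. Obtain $W_{j+1}$ by averaging two independent copies of $W_j$ and rounding half-integers up or down with equal probability. Then*

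$$\mathbb E|W_{i+j}|\le\frac{15}{j+1}\qquad(j\ge0).$$

*Proof.* Every $W_j$ has mean zero. Put $V_j=\mathbb EW_j^2$ and $\alpha_j=\mathbb E(W_j)_+=\frac12\mathbb E|W_j|$, and let

$$x_j=\tfrac12V_j-\alpha_j=\tfrac12\mathbb E\big[|W_j|(|W_j|-1)\big]\ge0,\qquad y_j=(\alpha_j-x_j)_+ .$$

For independent copies $W,W'$ of $W_j$,

$$V_{j+1}=\tfrac12V_j+\tfrac14\mathbb P(W+W'\text{ is odd}).$$

The last probability is at most $1/2$, and also at most $2\mathbb P(W\ne0)\le4\alpha_j$. Hence

$$V_j\le2^{-j}V_0+\tfrac14,\qquad V_{j+1}\le V_j-x_j.\tag{2}$$

Rounding preserves the mean of the positive part, so

$$\alpha_{j+1}=\tfrac12\mathbb E(W+W')_+=\alpha_j-\mathbb E\min\{W_+,W'_-\}\le\alpha_j-\mathbb P(W>0)\,\mathbb P(W<0).$$

Since $(w-1)_+\le|w|(|w|-1)/2$ for integers $w$, we have $\mathbb P(W>0)=\alpha_j-\mathbb E(W-1)_+\ge y_j$. Likewise, $\mathbb P(W<0)\ge y_j$. The potential $\Phi_j=V_j+\alpha_j$ therefore satisfies

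$$\Phi_{j+1}\le\Phi_j-x_j-y_j^2,\qquad \Phi_j=2x_j+3\alpha_j\le5x_j+3y_j .$$

If $\Phi_j\le1$, then $x_j\le1/2$, and the Cauchy–Schwarz inequality gives

$$\Phi_j^2\le\big(\tfrac{25}2+9\big)(2x_j^2+y_j^2)\le22(x_j+y_j^2).$$

In that case $\Phi_{j+1}\le\Phi_j-\Phi_j^2/22$, so $1/\Phi$ grows by at least $1/22$ per step unless $\Phi$ vanishes.

By (2), $\Phi_{i+2}\le\frac32V_{i+2}<1$. For $j\ge2$ we obtain

$$\mathbb E|W_{i+j}|\le\tfrac23\Phi_{i+j}\le\frac{44}{3(j+20)}.$$

For $j\le1$, (2) gives $\mathbb E|W_{i+j}|\le V_{i+j}\le5/4$. ∎

*Proof of Theorem 2(a).* Let $K=\rho_+<\infty$, and let $\varepsilon\le2^{-r-2}$ be a power of two that the rule drops. Choose $\ell$ with $L=\ell S_\ell$, and put $m=S_\ell-1$. We first show that

$$bS_\ell\le15K\quad\text{for every power of two } b \text{ with } 2^{-r}\le b\le\min\{\tfrac12,(\ell-1)\varepsilon\}.\tag{3}$$

If $b<2^{-p}$, then $bS_\ell<2^{-p}h<1$ and (3) holds. Otherwise $(1-b)u\in\mathbb F$. In each of the $2^m$ subtrees of height at least $\ell$, feed a chain with

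$$1,\quad\underbrace{\varepsilon u,\ \dots,\ \varepsilon u}_{b/\varepsilon\text{ times}},\quad(1-b)u,$$

and set all other inputs to zero. The exact sum is $s=2^m(1+u)$.

Under exact SR, a chain stays in $[1,5/4]$ and returns $1+u+uW_0$. Here $W_0$ is an integer with mean zero and variance at most $2b\le1$. The merges above the chains round numbers of the form

$$2^{j+1}\Big(1+u+u\,\frac{W_j+W_j'}2\Big),$$

so they follow the recursion of Lemma 3. Hence $\mathbb E|X-s|\le15\cdot2^mu/S_\ell$.

Under the $r$-bit rule, every $\varepsilon u$ is dropped. The number $1+(1-b)u$ fits in $p+r$ bits, and every later sum fits in $p+1$ bits. All these roundings are unbiased, so $\mathbb EY=s-2^mbu$. Thus $\mathbb E|Y-s|\ge2^mbu$, which proves (3).

Our choice of $\ell$ gives $(\ell+1)(S_\ell-1)\le\ell S_\ell$, that is, $S_\ell\le\ell+1$. Take $\varepsilon$ as in (1), and take the largest $b$ allowed in (3). There are three cases.

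- If no such $b$ exists, then $(\ell-1)\varepsilon<2^{-r}$. Hence $\ell\le9K$ and $L\le\ell(\ell+1)\le90K^2$.
- If $b=1/2$, then $S_\ell\le30K$. Lemma 2 gives $L\le30Kh\le240K^42^r$.
- Otherwise $b>(\ell-1)\varepsilon/2\ge\ell\varepsilon/4$. Hence $L\le60K/\varepsilon\le480K^22^r$.

In all cases $L\le5^4K^42^r$, which is the first claim.

For a named rule with $2^r\ge h$, use $\varepsilon=2^{-r-2}$ instead. The first case now gives $\ell\le4$ and $L\le20$. The second cannot occur, and the third gives $L\le240K2^r$. ∎

### 4.2 The upper bound

We must show that no input cancels noise much more effectively than this construction does.

Let *layer $j$* consist of the nodes with $2^j\le h_v<2^{j+1}$. For a node in layer $j$, call the child with the smaller value of $S_{2^j}$ *light*, breaking ties arbitrarily. The value $S_{2^j}$ never increases down the tree, and it decreases at such a step. Therefore

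$$\text{a downward path takes at most }L2^{-j}\text{ light steps from nodes of layer }j.\tag{4}$$

The next lemma is a Carleson-type estimate. Its proof uses Doob's inequality [13]: the maximum of a nonnegative martingale has $L^2$ norm at most twice that of its last term. We write $w\preceq v$ if $w$ lies in the subtree rooted at $v$.

**Lemma 4.** *Let the inputs be nonnegative and let $\tau>0$. Give the nodes masses $m_v\ge0$, and put $M_v=\sum_{w\preceq v}m_w$. If $M_v\le\tau h_vs_v$ for every $v$, then*

$$\sum_{v\text{ internal},\ s_v>0}\frac{M_{v'}M_{v''}}{s_v}\le16\,\tau L\,M_{\rm root}.$$

*Proof.* We integrate over the leaves, giving leaf $i$ the weight $a_i$. The symbol $\int_v$ denotes the integral over the leaves below $v$.

Working upwards, choose functions $f_v\ge0$ supported below $v$ such that

$$\int f_v=m_v,\qquad F_v:=\sum_{w\preceq v}f_w\le\tau h_v.$$

This is possible because $F_{v'}+F_{v''}\le\tau h_v$, and the room left under this ceiling has integral $\tau h_vs_v-(M_v-m_v)\ge m_v$. Put $F=F_{\rm root}$ and

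$$G_j=\sum_{w:\ h_w<2^{j+1}}f_w,\qquad\text{so that}\qquad G_j\le\min\{F,\tau2^{j+1}\}.$$

At each leaf, let $G_j^*$ be the largest average of $G_j$ over a subtree containing that leaf. These averages form a martingale along the path to a random leaf, so $\|G_j^*\|_2\le2\|G_j\|_2$.

Let $v$ lie in layer $j$, with light child $v'$. Then $M_{v'}\le\int_{v'}G_j$, and $M_{v''}/s_v\le G_j^*$ at every leaf below $v$. The term of $v$ is thus at most $\int_{v'}G_jG_j^*$. By (4), layer $j$ contributes at most

$$L2^{-j}\int G_jG_j^*\le2L2^{-j}\int G_j^2 .$$

Splitting the sum according to whether $\tau2^{j+1}\le F$ gives, pointwise,

$$\sum_{j\ge0}2^{-j}\min\{F,\tau2^{j+1}\}^2\le4\tau F+4\tau F.$$

Since $\int F=M_{\rm root}$, the lemma follows. ∎

*Proof of Theorem 2(b).* Since $hu\le1/4$, the values at $v$ before and after rounding lie in $[\frac34s_v,\frac43s_v]$ under either arithmetic. Let $c_v\in\mathbb F$ be a median of $X_v$ that belongs to its support. Put

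$$A_v=X_v-c_v,\qquad D_v=\mathbb E|A_v|=\min_{c\in\mathbb R}\mathbb E|X_v-c|,\qquad t_v=c_{v'}+c_{v''}-c_v .$$

By Lemma 1(a), $D_v=\mathbb E|A_{v'}+A_{v''}+t_v|$, where $A_{v'}$ and $A_{v''}$ are independent. Conditioning on either of them and using the minimality of the median gives the first inequality below. The other two follow from it and the triangle inequality:

$$\max\{D_{v'},D_{v''}\}\le D_v\le D_{v'}+D_{v''}+|t_v|,\qquad|t_v|\le3D_v.\tag{5}$$

Put $\eta=2^{-16}/L$, and call $v$ *quiet* if $D_v<\eta h_vus_v$. A quiet node is internal and has $s_v>0$. Distinct values of $X_v$ differ by at least $us_v/3$, and $h\le L$, so a quiet node satisfies

$$\mathbb P(A_v\ne0)\le\frac{3D_v}{us_v}\le\frac18.\tag{6}$$

Let $R$ be the set of quiet nodes all of whose ancestors are quiet. Put $m_v=0$ outside $R$, and

$$m_v=|t_v|+\sum_{w\in\{v',v''\}\setminus R}D_w\qquad(v\in R).$$

Define $M_v$ as in Lemma 4. Then $M_v=0$ outside $R$, and (5) gives $D_v\le M_v$ on $R$.

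**Step 1: bounding $Y$ in terms of $M$.** Couple $X$ and $Y$ by sharing one uniform variable at each node. At a node $w$, $\mathrm{fl}_{p+r}$ changes the sum by at most $\frac432^{-r}us_w$. The sums $s_w$ over the internal nodes $w\preceq v$ total at most $h_vs_v$. Lemma 1(c) therefore gives

$$\mathbb E|Y_v-X_v|\le\tfrac43\,2^{-r}h_vus_v.\tag{7}$$

Let $\kappa=1+2^{17}L2^{-r}$. If $v$ is not quiet, (7) implies $\mathbb E|Y_v-c_v|\le\kappa D_v$. If $v\in R$, Lemma 1(b) gives

$$\mathbb E|Y_v-c_v|\le(1+2^{1-r})\big(\mathbb E|Y_{v'}-c_{v'}|+\mathbb E|Y_{v''}-c_{v''}|+|t_v|\big).$$

By induction,

$$\mathbb E|Y_v-c_v|\le(1+2^{1-r})^{h_v}\kappa M_v\qquad(v\in R).\tag{8}$$

**Step 2: cancellation at one node.** We claim that, for $v\in R$,

$$D_v\ge\sum_{w\in\{v',v''\}\cap R}D_w+\frac{m_v}5-\frac{12\,M_{v'}M_{v''}}{us_v}.\tag{9}$$

For independent $A$ and $B$, the pointwise bound $|A+B|\ge|A|+|B|-2|B|\mathbf 1_{A\ne0}$ yields

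$$\mathbb E|A+B|\ge\mathbb E|A|+\big(1-2\mathbb P(A\ne0)\big)\mathbb E|B|.\tag{10}$$

If neither child is in $R$, then $m_v\le5D_v$ by (5).

If exactly one child is in $R$, call it $v'$ and put $B=A_{v''}+t_v$. We have $\mathbb E|B|\ge D_{v''}$ and $\mathbb E|B|\ge|t_v|-D_{v''}$, so $\mathbb E|B|\ge m_v/3$. Then (6) and (10) give $D_v\ge D_{v'}+m_v/4$.

If both children are in $R$, label them so that $s_{v'}\ge s_v/2$, and define $B$ in the same way. By (6) and (10), $\mathbb E|B|\ge D_{v''}+\frac34|t_v|$. Applying (6) and (10) again gives

$$D_v\ge D_{v'}+D_{v''}+\tfrac9{16}|t_v|-\frac{12\,D_{v'}D_{v''}}{us_v}.$$

Here $m_v=|t_v|$, and $D_w\le M_w$ for both children. This proves (9).

**Step 3: total cancellation.** We show by induction on the height that $M_v\le10D_v$ for $v\in R$. Suppose that this holds strictly below $v$. By (5),

$$M_v\le|t_v|+10(D_{v'}+D_{v''})\le23D_v.$$

The nodes of $R$ are quiet, so $M_w\le23\eta u\,h_ws_w$ for all $w\preceq v$. Sum (9) over the nodes of $R$ in the subtree of $v$. This subtree has parameter at most $L$, so Lemma 4 with $\tau=23\eta u$ gives

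$$D_v\ge\Big(\frac15-12\cdot16\cdot23\cdot2^{-16}\Big)M_v\ge\frac{M_v}{10}.$$

This completes the induction.

Whether or not the root is quiet, Steps 1 and 3 give $\mathbb E|Y-c|\le10\kappa\exp(2h2^{-r})D$. Since $\mathbb EX=s$, we also have $|c-s|\le D\le\mathbb E|X-s|$. The triangle inequality finishes the proof. ∎

**Remark 2.** The quadratic loss in (9), and its control by a sum over pairs of branches, are modelled on Lyons's comparison of percolation and capacity on trees [11].

### 4.3 Other summation orders and truncation

The next result shows that the requirement for pairwise summation cannot be avoided by summing in another order.

**Corollary 1.** *Every summation tree satisfies $\log_2n\le13\sqrt L$. Hence, if $hu\le1/4$, an $r$-bit rule with $\rho_+\le K$ must have*

$$r\ge2\log_2\log_2n-4\log_2K-17.$$

*For pairwise summation with $hu\le1/4$, the conservative rule achieves $\rho_+\le12$ with $r=2\log_2\log_2n+O(1)$.*

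*Proof.* A leaf is determined by the positions of the light steps on its path within each layer. In layer $j$ there are at most $2^j$ positions, of which at most $L2^{-j}$ are light by (4). Using $\sum_{i\le k}\binom Ni\le(eN/k)^k$ for $0<k\le N$, we get

$$\log_2n\le\sum_{4^j\le L}2^j+\sum_{4^j>L}L2^{-j}\log_2\frac{e4^j}L\le2\sqrt L+\sqrt L\sum_{i\ge0}\frac{\log_2e+2+2i}{2^i}\le13\sqrt L.$$

Theorem 2(a) gives the lower bound on $r$, since $13^2\cdot5^4<2^{17}$. The last claim follows from Theorem 2(b), with $L\le(h+1)^2/4$ and $h=\lceil\log_2n\rceil$. ∎

We can also settle the question for the operator used in [4].

**Corollary 2.** *Fix $K\ge12$ and assume $hu\le1/4$. If $\mathrm{fl}_{p+r}$ is truncation, the least $r$ with $\rho_+\le K$ is $\max\{p,\log_2L\}+O(1)$, where the constant depends only on $K$.*

*Proof.* Let $r\le p$, and add $1$ and $qu$ with $q=1-2^{-p}$. Exact SR has mean error $2^{1-p}qu$. The truncating rule commits the error $qu$ with probability $2^{-r}$. Hence $\rho_+\ge2^{p-r-1}$, which together with Theorem 2(a) proves necessity.

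For sufficiency, we show that truncation agrees with the conservative rule on nonnegative operands when $r\ge p$. Let $x\ge y>0$ lie in $\mathbb F$, and suppose that $x+y$ does not fit in $p+r$ bits. Let $w$ be the length of the gap of $\mathbb F$ containing $x+y$.

The gap above $x$ has length at least $w/2$, and $x$ is a multiple of $w/2$. The last nonzero bit of $y$ therefore has weight at most $2^{-r-1}w$, so $y<2^{p-r-1}w\le w/2$. It follows that $x+y$ lies in the lower half of the gap above $x$, where both roundings go down. Theorem 2(b) now applies. ∎

### 4.4 Signed data

Once the inputs may have either sign, short chains allow no saving.

**Theorem 3.** *Let $T$ be any summation tree with $n$ leaves and $hu\le1/4$. Every $r$-bit rule satisfies*

$$\rho\ge\tfrac18\min\big\{(n2^{-r})^{1/3},\ u^{-1/2}\big\}.$$

*The conservative rule satisfies $\rho\le\exp(2n2^{-r})$.*

*Proof.* The upper bound is in Theorem 1. For the lower bound, let $K=\rho<\infty$ and take $\varepsilon$ from Lemma 2. Since $K\ge1$, we may assume $n\ge3$.

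We form groups of leaves from the bottom up. Initially every leaf is unassigned. A node that receives at most two unassigned leaves passes them to its parent. If a node receives three or four, they become a group and the node passes none. One child supplied two of these leaves, and they get the values $1$ and $\varepsilon u$. A leaf from the other child gets $-1$, and the fourth leaf, if there is one, gets $0$.

There are at least $(n-2)/4\ge n/12$ groups. Keep $N$ of them, with $N$ as large as possible subject to $b:=N\varepsilon\le1/(6u)$, and set all other inputs to zero. Then $s=bu$ and $b\ge\frac1{12}\min\{n\varepsilon,1/u\}$.

Under the $r$-bit rule, each operation adds zero, drops $\varepsilon u$, or computes $1-1$. Hence $Y=0$, with error $bu$.

To analyse exact SR, first run it on the grid $\mathbb F\cup u\mathbb Z$. This grid agrees with $\mathbb F$ on $[-2,2]$ and with $u\mathbb Z$ on $[1,\infty)$. Represent the small input of group $g$ as $u\phi_g$, where initially $\phi_g=\varepsilon$. Each addition involves at most one small input that has not already met its $1$, and we absorb the rounding error into that $\phi_g$.

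All other contributions to that addition are multiples of $u$. Thus $\phi_g$ stays in $[0,1]$, and it becomes $0$ or $1$ on meeting its $1$. Each step changes at most one $\phi_g$ and preserves its conditional mean, so $\mathbb E\prod_{g\in I}\phi_g=\varepsilon^{|I|}$ for every set $I$ of groups. The output is therefore $uJ$, where $J$ is binomial with parameters $N$ and $\varepsilon$.

If $J<1/u$, all values stay in $[-1,2]$, and the run on $\mathbb F$ with the same random numbers is identical. The complementary event has probability at most $(ebu)^{1/u}\le2^{-1/u}$. On that event we use the deterministic bound

$$|X-s|\le\big((1+u)^h-1\big)\sum_i|a_i|\le N\le\tfrac13\,2^{1/(4u)}.$$

Altogether,

$$\mathbb E|X-s|\le u\sqrt b+\tfrac13\,2^{-3/(4u)}\le u(\sqrt b+1).$$

Thus $K\ge\max\{1,b/(\sqrt b+1)\}\ge\sqrt b/2$, so $48K^2\ge\min\{n\varepsilon,1/u\}$. The claim follows from (1). ∎

## 5 Numerical examples

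The following examples are evaluated analytically. They show what can happen in pairwise summation at the value of $r$ recommended in [4].

### 5.1 Nonnegative data

Let $n=2^h$, with $hu\le1/4$ and $2^{r+3}\le h$, and use any named rule. Put $b=\lfloor h2^{-r-3}\rfloor$ and $k=2^{r+2}b\le h/2$. In every subtree of height $k$, feed a chain with $1$ followed by $k$ copies of $2^{-r-2}u$.

The exact sum is $2^{h-k}(1+bu)$, and the $r$-bit rule always returns $2^{h-k}$. Under exact SR, the error of each chain, in units of $u$, is an integer with mean zero and variance at most $b$. Lemma 3 with $i=\lceil\log_2b\rceil\le h/16$ gives

$$\mathbb P(X\ne s)\le35/h.$$

For $r=\lceil\frac12\log_2h\rceil$ and $h\ge256$, limited-precision SR is thus always wrong by at least $\lfloor\sqrt h/16\rfloor$ units in the last place. On the same input, exact SR returns *the exact sum* with probability at least $1-35/h$.

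**Remark 3.** The relative error of $Y$ here is at least $h2^{-r}u/17$, so the bias term in [4] has the right order. The term $\sqrt h\,u$ is attained by a single chain that adds $h$ copies of $u/2$ to $1$. The rule of thumb therefore does balance the two worst cases correctly.

**Remark 4.** One might also tolerate an extra error of a few units in the last place. By (7), $\log_2h$ bits then suffice on nonnegative data, for every rule. The example shows that the named rules still need $\log_2h-O(1)$ bits, which is twice the rule of thumb.

### 5.2 Signed data

Take $p=24$ and $n=2^{24}$, for which the rule of thumb gives $r=3$. Repeat the block $(1,\,2^{-j}u,\,-1,\,0)$.

With truncation and any $r<j$, the computed sum is zero, a relative error of 100%. Exact SR returns $uJ$, where $J$ is binomial with parameters $2^{22}$ and $2^{-j}$, so its mean relative error is at most $2^{(j-22)/2}$. This is below 0.2% for $j=4$. For $j=12$ it is below 3.2%, while even eleven random bits return zero.

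## 6 Conclusion

For summation trees with $hu\le1/4$, we have determined, up to an additive constant, how many random bits keep the mean absolute error within a fixed factor $K\ge12$ of that of exact SR on every input. On nonnegative data the number is $\log_2L(T)$. Pairwise summation needs $2\log_2\log_2n$ bits, four times the rule of thumb, and is optimal among all orders up to an additive constant. On signed data with $u<1/(64K^2)$, every tree needs $\log_2n$ bits, as does Horner's algorithm when $nu\le1/4$.

We have not optimized the constants, and the separation for nonnegative data is asymptotic. The upper bound in Theorem 2 concerns the mean absolute error under the conservative rule. We have not proved it for the mean-square error or for the two round-to-nearest variants of P3109.
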